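\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:} #1}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Crowdfunding Game with General Signals:\\ Limits, Rates and Optimal Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Crowdfunding Game with General Signals}
\institute{}
\maketitle

\begin{abstract}
In an all-or-nothing campaign a pledge is collected only if enough other consumers pledge too. This protection tempts pessimistic consumers to join, and their information is lost. Arieli, Koren and Smorodinsky showed that, with binary signals of accuracy $p$, the symmetric equilibrium of the best large campaign is correct with limiting probability $(3p-1)/2p$. We determine the limit in the two-state game for every distribution of conditionally IID signals that do not fully reveal the state, every prior and every moderate price. It equals one exactly when bad news can be arbitrarily strong. In that case, for Gaussian signals and for power tails, requiring all consumers but one asymptotically minimizes the error among all monotone supply rules and all equilibria. When bad news is bounded, with an atom or a power tail at the bound, and the price is not too low, we find the sharp second-order term and show that its sign changes at a critical tail exponent. In the original binary game we locate an optimal threshold, for every population size, among two explicit adjacent values.

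\keywords{Crowdfunding, Information Aggregation, Voting, Rates of Convergence}
\end{abstract}

\section{Introduction}

A crowdfunding campaign is partly a poll. A firm describes a product of uncertain value, consumers pledge on the basis of what they privately know, and the product is made only if the pledges reach a goal. Ideally good products pass this test and bad ones fail it.

The difficulty is that consumers understand the test. A consumer pays only when many others have pledged, which is good news about the product, so she may pledge against her own information. Arieli, Koren and Smorodinsky \cite{AKS17} call this effect social insurance. They prove that with binary signals it keeps the error of the symmetric equilibrium away from zero, whatever the goal and however large the crowd.

Their theorem raises three questions. First, a binary signal has one parameter, which measures both the accuracy of a typical consumer and the strength of the worst possible news. Which of the two limits the crowd? Second, how far is a crowd of $n$ consumers from the limit? Third, in the binary model many different goals have the same limiting performance. Which one should the firm set? This paper addresses all three.

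\subsection{Toy model and motivating example}

Suppose that the product is equally likely to be good or bad, and that a buyer gains from a good product what she loses from a bad one. In one market each consumer sees a binary signal that is right with probability $3/4$. By \cite{AKS17}, the smallest error probability tends to $1/6$, and a goal of half the population attains this limit.

In a second market each consumer sees a number $s\in(0,1)$, with density $2s$ if the product is good and $2(1-s)$ if it is bad. A consumer who decides alone is again right with probability $3/4$. A goal of half the population, or of any fixed fraction below one, again leaves an error that does not vanish. Yet the goal $n-1$ has error $(1+o(1))\frac{\log n}{4n}$, and no monotone supply rule has an equilibrium that improves the constant $1/4$ (Corollary~\ref{cor:tails}). Under this demanding goal only the few consumers with the very worst signals stay out. Such signals are so rare for a good product that two of them justify cancelling it.

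\subsection{Main findings}

We keep the two states and the conditionally IID signals of \cite{AKS17}. We allow any signal distribution that does not fully reveal the state, any prior, and any \emph{moderate} price, meaning one that a lone buyer would accept after some signals and refuse after others. The correctness index is the probability that the product is supplied if it is good and rejected if it is bad. Unless we say otherwise, it refers to the symmetric non-trivial equilibrium, which we show is unique (Theorem~\ref{thm:eq}).

\begin{itemize}
\item We compute the limit of the optimal correctness. It depends on the signals only through the infimum of their likelihood ratio, and it is one if and only if that infimum is zero (Theorem~\ref{thm:limit}).
\item When the infimum is zero, we bound the error of the goal $n-1$ from above, and the error of every equilibrium of every monotone supply rule from below. For Gaussian signals and for power tails the bounds match, including the leading constant (Theorem~\ref{thm:unb} and Corollary~\ref{cor:tails}).
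\item When the infimum is positive and the price is not too low, we find the second-order term for signals with an atom or a power tail at the infimum (Theorem~\ref{thm:rates}). In the game of \cite{AKS17} the optimal correctness is
\begin{equation}\label{eq:binary}
\frac{3p-1}{2p}+\frac{1+o(1)}{2}\,
\phi\Big(\Phi^{-1}\Big(\frac{1-p}{p}\Big)\Big)\sqrt{\frac{p}{(1-p)n}},
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function.
\item With binary signals and a price halfway between the two values, correctness is single-peaked in the goal for every $n$. The peak is at the largest goal under which consumers follow their signals, or at the next one (Theorem~\ref{thm:finite}).
\end{itemize}
We also extend the market penetration theorem of \cite{AKS17} to general signals (Theorem~\ref{thm:pen}).

\subsection{Related Literature}

The game and its two indices are due to \cite{AKS17}. So is the idea of bounding correctness through the indifference of a marginal consumer who is almost never pivotal. The same authors allow general priors and prices, still with binary signals, in \cite{AKS18}. They also treat prices that are not moderate, which we do not. Their journal article \cite{AKS24} adds endogenous prices and welfare, according to the account in the experimental study \cite{AHK}. We have not consulted its full text, and our comparisons are with the arXiv versions of \cite{AKS17,AKS18}. Theorem~\ref{thm:limit} recovers the moderate-price formula of \cite[Theorem 5]{AKS18}, except in a range of low prices where that formula needs a correction.

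Other work changes the institution. Brown and Davies \cite{BD} study a ``loser's blessing'' among endogenously informed investors. Ellman and Hurkens \cite{EH} let the entrepreneur choose the rate of return as well as the threshold. With costless information they approach the first best through informative bidding by a vanishing fraction of the crowd. Our price is fixed, so efficiency has to come from the signals. Ban and Koren \cite{BK} and Cong and Xiao \cite{CX} study sequential campaigns, the former with a continuum of signals of bounded strength.

The distinction between bounded and unbounded signals is familiar from social learning \cite{SS} and from juries. When the goal is $n$, the crowdfunding game is a unanimity vote, as noted in \cite{BK}. Feddersen and Pesendorfer \cite{FP} showed that such votes fail with binary signals. Duggan and Martinelli \cite{DM} studied continuous signals and tied the success of unanimity to an unbounded likelihood ratio; see also \cite{Mar}. Our limit calculation for the goal $n$ is of this kind, and the qualitative fact that unbounded signals permit aggregation should be credited to that literature. What we add is the optimization over all goals, the sharp rates and the lower bound for all monotone rules. Theorem~\ref{thm:finite} is reminiscent of the link between informative voting and optimal voting rules in \cite{ASB}. Its proof uses garbling \cite{Bla} and a multiplier argument in the style of Neyman and Pearson.

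Section~\ref{sec:model} describes the game and its equilibrium. Section~\ref{sec:asym} treats large crowds, Section~\ref{sec:finite} treats a fixed number of players, and Section~\ref{sec:conc} concludes. Full proofs are in Appendix~\ref{sec:proofs}.

\section{The Crowdfunding Game}\label{sec:model}

The game $\Gamma(B,n)$ has $n\ge2$ players and a threshold $B\in\{1,\dots,n\}$. The state is $H$ with probability $\mu\in(0,1)$ and $L$ otherwise. The product is worth $1$ in state $H$ and $0$ in state $L$, and its price is $\tau\in(0,1)$. In state $\omega$ the players receive independent signals with law $P_\omega$. The laws $P_H$ and $P_L$ are mutually absolutely continuous, with likelihood ratio $\ell=dP_H/dP_L$. The players simultaneously contribute or opt out. If at least $B$ contribute, the product is supplied and each contributor gets its value minus $\tau$. All other payoffs are zero.

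Put
\[
c=\frac{(1-\mu)\tau}{\mu(1-\tau)},\qquad r=\frac{\ell}{c},\qquad
\beta=\operatorname{ess\,inf}\ell,\qquad \rho=\frac{\beta}{c}.
\]
We identify a signal with its \emph{score} $r$, and we identify strategies that agree almost surely. A lone buyer accepts the price if $r>1$ and refuses it if $r<1$. \textbf{Throughout the paper the price is moderate:}
\[
P_L(r<1)>0\quad\text{and}\quad P_L(r>1)>0 .
\]
Hence $\rho<1$. Also $\beta<1$, because $\ell$ is not constant and has mean one under $P_L$. Bad news is \emph{bounded} if $\beta>0$ and \emph{unbounded} if $\beta=0$. Up to a scaling of payoffs, the game of \cite{AKS17} has $\mu=\tau=1/2$ and binary signals with $\beta=\rho=(1-p)/p$.

\subsection{Equilibrium}

A Bayes--Nash equilibrium is \emph{non-trivial} if the product is supplied with positive probability, and \emph{symmetric} if all players use the same strategy.

\begin{definition}
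Given a symmetric strategy profile, $X$ and $Y$ are the probabilities of supply in states $H$ and $L$. The corresponding probabilities when one given player is made to contribute are $x$ and $y$.
\end{definition}

The expected payoff from contributing with score $r$ is a positive multiple of $rx-y$. If $x>0$, a best reply therefore has \emph{cutoff} $t=y/x$: it contributes when $r>t$, opts out when $r<t$, and may mix when $r=t$. For $B=1$ there is no interaction, and we adopt the convention that indifferent players contribute.

\begin{theorem}\label{thm:eq}
Every game $\Gamma(B,n)$ has a unique symmetric non-trivial equilibrium. It has a cutoff $t>0$ with $\rho\le t\le1$.
\end{theorem}

From now on $t,x,y,X,Y$ refer to this equilibrium. We write $k=n-B$ for the number of opt-outs that the campaign tolerates, and $d$ for the probability that a player opts out in state $L$. She opts out in state $H$ with probability $\gamma d$, which defines $\gamma$.

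\begin{lemma}\label{lem:basic}
There are constants $\bar d<1$, $\bar\gamma<1$ and $K$, independent of $B$ and $n$, such that $0<d\le\bar d$, $\beta\le\gamma\le\min\{\bar\gamma,ct\}$, and
\[
x\ge t^{\gamma/(1-\gamma)},\qquad
0\le x-X\le \frac K{\sqrt n},\qquad 0\le y-Y\le \frac K{\sqrt n}.
\]
\end{lemma}

\section{Asymptotic Analysis}\label{sec:asym}

In this section the signal laws, the prior and the price are fixed, and $n\to\infty$. The notation $u_n\sim v_n$ means $u_n/v_n\to1$.

\subsection{Asymptotic Correctness}

\begin{definition}
The \emph{error} of $\Gamma(B,n)$ is $\err(B,n)=\mu(1-X)+(1-\mu)Y$. Its \emph{correctness} is $\theta(B,n)=1-\err(B,n)$. We write $\theta_n^*=\max_B\theta(B,n)$.
\end{definition}

\begin{theorem}\label{thm:limit}
The limit $\theta_\infty=\lim_n\theta^*_n$ exists, and
\[
\theta_\infty=
\begin{cases}
1-(1-\mu)\rho&\text{if }(1-\mu)\rho\le\mu,\\
1-\mu(1-\xi)-(1-\mu)\rho\xi&\text{otherwise, where }\xi=\rho^{\beta/(1-\beta)}.
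\end{cases}
\]
In particular, $\theta_\infty=1$ if and only if bad news is unbounded.
\end{theorem}

Since $(1-\mu)\rho=\mu\beta(1-\tau)/\tau$, the first case holds, with strict inequality, whenever $\tau\ge1/2$. For $\mu=\tau=1/2$ the limit is $1-\beta/2$, which is $(3p-1)/2p$ for the signals of \cite{AKS17}.

For binary signals, \cite[Theorem 5]{AKS18} states the first expression at all moderate prices. The second case is needed, however. For $\mu=\tau=1/5$ and $p=2/3$ the price is moderate and the first expression is $0.6$. Under unanimity $X\to1/2$ and $Y\to1/4$, so the correctness tends to $0.7$.

The proof relies on the following lemma. When $\rho>0$, put $\kappa=\phi(\Phi^{-1}(\rho))$.

\begin{lemma}\label{lem:seq}
Suppose $\beta>0$. Along any sequence of games with $n\to\infty$:
\begin{enumerate}
\item[(a)] $nd\le k+O(\sqrt{k+1})$. In particular, if $k=o(n)$ then $d\to0$, $t\to\rho$ and $\gamma\to\beta$.
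\item[(b)] If $k\to\infty$, then $1-x\le1-X\le e^{-\Omega(k)}$.
\item[(c)] If $k\to\infty$ and $t\to\rho$, then $nd\sim k$ and $y-Y\sim\kappa\sqrt{d/(n(1-d))}$.
\end{enumerate}
\end{lemma}

\subsubsection*{Proof Outline of Theorem \ref{thm:limit}.}
By Lemma~\ref{lem:basic} the error is close to $\mu(1-x)+(1-\mu)tx$, where $t\ge\rho$. Suppose $\beta>0$. If $k$ grows then $x\to1$, and if it grows slowly then also $t\to\rho$. If $k$ is bounded, every limit of $x$ lies in $[\xi,1]$, and unanimity attains $\xi$. The two expressions in the theorem correspond to the ends of this interval. The case $\beta=0$ follows from Theorem~\ref{thm:unb}.

\subsection{Unbounded Bad News}

We compare thresholds with a much larger class of campaigns. A \emph{monotone rule} is a nondecreasing function $f:\{0,1\}^n\to[0,1]$ that gives the probability of supply for each profile of contributions. As before, contributors pay and receive the product only if it is supplied. Such a rule may be random and may treat players differently. The error of any equilibrium, symmetric or not, is again $\mu(1-X)+(1-\mu)Y$, with $X$ and $Y$ its probabilities of supply. Let $\err^{\rm all}_n$ be the infimum of the error over all monotone rules and all their equilibria.

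The relevant scale is
\[
\delta_\nu=\sup\{t\in(0,1]:\ t\le P_L(r\ge t)^\nu\},\qquad \nu>0 .
\]

\begin{theorem}\label{thm:unb}
\begin{enumerate}
\item[(a)] If $\beta=0$, then $\delta_n\to0$ and, for every fixed $\eps\in(0,1)$,
\[
(1-\mu-o(1))\,\delta_n\ \le\ \err^{\rm all}_n\ \le\ \err(n-1,n)\ \le\ (1-\mu+o(1))\,\delta_{(1-\eps)n}.
\]
In contrast, $\liminf_n\err(B_n,n)>0$ whenever $\limsup_n B_n/n<1$.
\item[(b)] If $\beta>0$, then $\err_n^{\rm all}\ge\min\{\mu,(1-\mu)\rho P_L(r>1)\}>0$ for every $n$.
\end{enumerate}
\end{theorem}

Thus, with unbounded bad news, an arbitrarily small percentage of extra players makes the threshold $n-1$ asymptotically as good as any monotone rule. For regular tails no extra players are needed. Say that the signals have a \emph{power tail} with parameters $A,\alpha>0$ if
\begin{equation}\label{eq:tail}
P_L(r\le\rho+\eps)\sim(\eps/A)^{1/\alpha}\qquad\text{as }\eps\downarrow0 .
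\end{equation}

\begin{corollary}\label{cor:tails}
In each of the following cases,
\[
\err_n^{\rm all}\sim1-\theta_n^*\sim\err(n-1,n)\sim(1-\mu)\delta_n .
\]
\begin{enumerate}
\item[(i)] $\beta=0$ and \eqref{eq:tail} holds. Here $\delta_n\sim A(\alpha\log n/n)^\alpha$, while unanimity has error of order $\delta_n\log n$.
\item[(ii)] $P_H=N(\sigma,1)$ and $P_L=N(0,1)$ with $\sigma>0$. Here
$\delta_n\sim c^{-1}\exp(-\sigma\sqrt{2\log n}-\sigma^2/2)$.
\end{enumerate}
\end{corollary}

The second market of the toy model has $\alpha=1$ and $A=1/2$.

\subsubsection*{Proof Outline of Theorem \ref{thm:unb}.}
If every cutoff were below $\delta_n$, the whole crowd would contribute to a bad product so often that the most cautious player would want to raise her cutoff. So some cutoff is at least $\delta_n$, and this forces a matching probability of supplying a bad product. The threshold $n-1$ has nearly this cutoff. It rejects a good product only after two false alarms, which is an event of smaller order.

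\subsection{Bounded Bad News}

When the error does not vanish, the natural question is how the limit is approached.

\begin{theorem}\label{thm:rates}
Suppose $\beta>0$ and $(1-\mu)\rho<\mu$.
\begin{enumerate}
\item[(a)] If $m=P_L(r=\rho)>0$, then
\[
\theta_n^*-\theta_\infty\sim(1-\mu)\,\kappa\sqrt{\frac{m}{(1-m)n}} .
\]
\item[(b)] If \eqref{eq:tail} holds with $\alpha>1$, then
\[
\theta_n^*-\theta_\infty\sim(1-\mu)(2\alpha-1)A\,\eta_n^{\alpha},\qquad
\eta_n=\Big(\frac{\kappa^2}{4\alpha^2A^2n}\Big)^{1/(2\alpha-1)} .
\]
The threshold $n-\lfloor n\eta_n\rfloor$ attains this rate and constant.
\item[(c)] If \eqref{eq:tail} holds with $\alpha\le1$, then
\[
\theta_n^*-\theta_\infty\sim-(1-\mu)A\Big(\frac{\alpha\log n}{In}\Big)^{\alpha},\qquad
I=\beta-1-\log\beta>0 .
\]
Optimal thresholds satisfy $n-B\sim(\alpha/I)\log n$.
\end{enumerate}
\end{theorem}

Part (a) covers every finite signal space, and $m=p$ gives \eqref{eq:binary}. In (a) and (b), every sufficiently large finite crowd does strictly better than the limit. In (c) it does strictly worse.

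\subsubsection*{Proof Outline of Theorem \ref{thm:rates}.}
Tolerating more opt-outs has three effects. It raises the cutoff above $\rho$, which is harmful. It reduces the chance of rejecting a good product. It also widens the gap $y-Y$ between the risk faced by a contributor, which is fixed by her incentives, and the risk faced by society. Lemma~\ref{lem:seq} lets us estimate the three terms and optimize their sum.

\subsection{Market Penetration}

The \emph{market penetration index} $R(B,n)$ is the expected fraction of the players who receive the product. For $0<t\le1$ let
\[
M(t)=\mu P_H(r\ge t)+(1-\mu)\,t\,P_L(r\ge t).
\]

\begin{theorem}\label{thm:pen}
Every game satisfies $R(B,n)\le\sup_{0<t\le1}M(t)$, and $\max_BR(B,n)$ converges to this supremum.
\end{theorem}

In the game of \cite{AKS17} the supremum is $M(\rho)=1/(2p)$, the value found there.

\section{Finite number of players}\label{sec:finite}

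Finite crowds are examined numerically in \cite{AKS17,AKS18}. For binary signals, whose score takes two values, we can describe the optimal threshold directly. Let $m=P_L(r=\rho)$. Call a threshold \emph{sincere} if in its equilibrium each player contributes exactly when her signal is high.

\begin{theorem}\label{thm:finite}
Suppose the signals are binary and $\tau=1/2$. For every $n$, the sincere thresholds are $1,\dots,B_0$, where $B_0$ is the largest $B\le n$ such that
\begin{equation}\label{eq:sincere}
\Pr(\Bin(n-1,m)\le n-B)\ \ge\ \rho\,\Pr(\Bin(n-1,\beta m)\le n-B).
\end{equation}
Moreover,
\[
\theta(1,n)\le\dots\le\theta(B_0,n)\qquad\text{and}\qquad
\theta(B_0+1,n)>\dots>\theta(n,n).
\]
Hence $B_0$ or $B_0+1$ is optimal. As $n\to\infty$,
\[
B_0=(1-m)n-\Phi^{-1}(\rho)\sqrt{m(1-m)n}+O(1).
\]
\end{theorem}

Both candidates occur. For $\mu=1/2$ and $p=3/4$, the optimum is $B_0=2$ when $n=3$ and $B_0+1=5$ when $n=10$; the two values to compare for $n=10$ appear in \cite[Table 1]{AKS17}. In that game the best goal is about $(1-p)n$, although $n/2$ has the same limit.

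\subsubsection*{Proof Outline of Theorem \ref{thm:finite}.}
Beyond $B_0$, raising the threshold makes low types contribute more often. The platform could imitate this change without raising the low types' contribution rate, by counting some opt-outs as contributions at random. The imitation is a monotone rule that keeps low types indifferent. A multiplier argument shows that the lower threshold is better than that rule.

\section{Concluding remarks}\label{sec:conc}

At a fixed moderate price, the limit on what a large campaign can learn is set by the strongest bad news that a consumer may hold. The best goal also depends on the lower tail of the signals. It is close to $(1-p)n$ in the original binary game, whereas $n-1$ is asymptotically optimal for Gaussian signals.

Our analysis is confined to two states and simultaneous moves. With bounded bad news, the sharp results concern the symmetric equilibrium, and we do not claim that the bound of Theorem~\ref{thm:unb}(b) is tight.

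\appendix
\section{Proofs}\label{sec:proofs}

For $a\in(0,1)$ let $g(a)=\inf\{t:P_L(r\le t)\ge a\}$. This function is positive, nondecreasing and left-continuous, and $g(0+)=\rho$. A strategy with cutoff $t$ can have opt-out probability $d\in(0,1)$ in state $L$ if and only if
\[
P_L(r<t)\le d\le P_L(r\le t),\qquad\text{equivalently}\qquad g(d)\le t\le g(d+).
\]
The number $d$ determines the strategy. Its opt-out probability in state $H$ is
\[
G(d)=c\int_0^dg(a)\,da .
\]
The function $G$ is convex and not linear, with $G(0)=0$ and $G(1)=1$. Hence $G(d)/d$ is nondecreasing, is less than $1$ on $(0,1)$, and tends to $\beta$ as $d\downarrow0$. Put $\bar d=P_L(r\le1)\in(0,1)$ and $\bar\gamma=G(\bar d)/\bar d<1$.

Write $b(j;n,a)=\Pr(\Bin(n,a)=j)$ and $F_{n,k}(a)=\Pr(\Bin(n,a)\le k)$. If all players use the cutoff strategy given by $d$, then
\[
x=F_{n-1,k}(G(d)),\quad y=F_{n-1,k}(d),\quad X=F_{n,k}(G(d)),\quad Y=F_{n,k}(d).
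\]
Let $T_k(d)=F_{n-1,k}(d)/F_{n-1,k}(G(d))\le1$. We use four facts about the binomial law.
\begin{enumerate}
\item[(F1)] Conditioning on one trial gives
\[
F_{n,k}(a)=(1-a)F_{n-1,k}(a)+aF_{n-1,k-1}(a)=F_{n-1,k}(a)-a\,b(k;n-1,a).
\]
\item[(F2)] For $d\in(0,1)$, $T_k(d)$ is strictly increasing in $k\in\{0,\dots,n-1\}$. Indeed, it is a weighted average over $j\le k$ of the strictly increasing ratios $b(j;n-1,d)/b(j;n-1,G(d))$.
\item[(F3)] $F_{n-1,k}(\gamma a)\ge F_{n-1,k}(a)^\gamma$ for $\gamma,a\in(0,1)$. This is trivial for $k=n-1$. Otherwise $F_{n-1,k}$ is the survival function of the $\mathrm{Beta}(k+1,n-1-k)$ law. That law has a log-concave density and hence a log-concave survival function \cite{BB}, and $F_{n-1,k}(0)=1$.
\item[(F4)] Every point probability of a binomial variable with variance $v$ is at most a universal constant times $v^{-1/2}$. As $v\to\infty$ the central limit theorem holds, and an integer lying $z+o(1)$ standard deviations from the mean has probability $(\phi(z)+o(1))v^{-1/2}$ (de Moivre--Laplace).
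\end{enumerate}

\subsection{Proof of Theorem \ref{thm:eq}}

In a symmetric non-trivial equilibrium $x,y>0$, by mutual absolute continuity. So the strategy has cutoff $t=y/x>0$, and $d<1$. If $d=0$ then $t=1$, which contradicts $P_L(r<1)>0$. The symmetric non-trivial equilibria therefore correspond to the solutions $d\in(0,1)$ of
\begin{equation}\label{eq:eq}
g(d)\le T_k(d)\le g(d+),
\end{equation}
with $t=T_k(d)$. Every solution has $\rho\le t\le1$ and $d\le\bar d$. For $B=1$ we have $T_k\equiv1$, and our convention selects the solution $d=P_L(r<1)$.

Let $B\ge2$. We claim that $T_k$ is strictly decreasing on $[0,\bar d]$. Put $\psi(u)=\Pr(\Bin(n-1,u)\ge B-1)$. Its elasticity is
\[
\chi(u)=\frac{u\psi'(u)}{\psi(u)}=(B-1)\frac{b(B-1;n-1,u)}{\psi(u)}>0 .
\]
It is nonincreasing, because $b(j;n-1,u)/b(B-1;n-1,u)$ is nondecreasing in $u$ for $j\ge B-1$. For $d\in(0,\bar d)$ let $u=1-d$ and $h=1-G(d)>u$. Since $g(d)\le1$ and $g>1$ on $(\bar d,1)$, we have $h=c\int_d^1g>cg(d)u$. The function $\log T_k=\log\psi(u)-\log\psi(h)$ is Lipschitz on $[0,\bar d]$, and almost everywhere
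\[
(\log T_k)'(d)=-\frac{\chi(u)}u+cg(d)\frac{\chi(h)}h<\frac{\chi(h)-\chi(u)}{u}\le0 .
\]
This proves the claim.

The set $\{a\in(0,\bar d]:g(a)\le T_k(a)\}$ is nonempty, since $g(0+)<1=T_k(0)$. By left-continuity it contains its supremum $d$. If $d<\bar d$, then $g(d+)\ge T_k(d)$ by maximality. If $d=\bar d$, then $g(d+)\ge1\ge T_k(d)$. So $d$ solves \eqref{eq:eq}. Two solutions $d<d'$ would give $T_k(d)\le g(d+)\le g(d')\le T_k(d')$, contrary to the claim. \qed

\subsection{Proof of Lemma \ref{lem:basic}}

We have just seen that $0<d\le\bar d$. Hence $\gamma=G(d)/d\in[\beta,\bar\gamma]$, and $\gamma\le cg(d)\le ct$. By (F3), $x\ge y^\gamma=(tx)^\gamma$, which gives the bound on $x$. By (F1), $x-X$ and $y-Y$ are both of the form $a\,b(k;n-1,a)$ with $0<a\le\bar d$. By (F4) this is $O(n^{-1/2})$, uniformly in $a$ and $k$. \qed

We record two consequences, both uniform in $B$:
\begin{equation}\label{eq:cons}
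y\ge t^{1/(1-\bar\gamma)},\qquad
\err(B,n)=\mu(1-x)+(1-\mu)tx+O(n^{-1/2}).
\end{equation}

\subsection{Proof of Lemma \ref{lem:seq}}

(a) By \eqref{eq:cons}, $y\ge y_0:=\rho^{1/(1-\bar\gamma)}>0$. Let $D=(n-1)d$. If $D>k$, Chebyshev's inequality gives $y_0\le D/(D-k)^2$, and hence $\sqrt D\le\sqrt k+y_0^{-1/2}$. This proves the bound. If $k=o(n)$ it gives $d\to0$. Then $\gamma\to\beta$, and $t\to\rho$ by \eqref{eq:eq}.

(b) A binomial variable $Z$ with mean at most $\lambda k$, where $0<\lambda<1$, satisfies the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pr(Z\ge k)\le\exp\big(-k(\lambda-1-\log\lambda)\big).
\end{equation}
By (a), the number of opt-outs in state $H$ has mean $\gamma nd\le(\bar\gamma+o(1))k$, so \eqref{eq:chernoff} applies.

(c) By (b), $y=tx\to\rho\in(0,1)$. If $nd$ were bounded along a subsequence, then $k\to\infty$ would give $y\to1$ there. So $nd\to\infty$, and $v=(n-1)d(1-d)\to\infty$ because $d\le\bar d$. By the central limit theorem, $(k-(n-1)d)/\sqrt v\to\Phi^{-1}(\rho)$. Thus $k\sim nd$. By (F1) and (F4), $y-Y=d\,b(k;n-1,d)\sim\kappa d/\sqrt v$. \qed

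\subsection{Proof of Theorem \ref{thm:limit}}

If $\beta=0$, the result follows from Theorem~\ref{thm:unb}(a), whose proof below does not use the present theorem. Let $\beta>0$ and put $E(a)=\mu(1-a)+(1-\mu)\rho a$. We must show that the least error tends to $\min\{E(1),E(\xi)\}$, which is positive.

Any sequence of games with $n\to\infty$ has a subsequence along which $k\to\infty$ or $k$ is constant. In the first case $x\to1$ by Lemma~\ref{lem:seq}(b), so $\liminf\err\ge E(1)$ by \eqref{eq:cons}. In the second case $t\to\rho$ and $\gamma\to\beta$ by Lemma~\ref{lem:seq}(a). Then $\err=E(x)+o(1)$, and $\liminf x\ge\xi$ by Lemma~\ref{lem:basic}. Since $E$ is affine, $\liminf\err\ge\min\{E(1),E(\xi)\}$.

Both values are attained. For $k=\lfloor\sqrt n\rfloor$, Lemma~\ref{lem:seq} gives $t\to\rho$ and $x\to1$, so $\err\to E(1)$. For $k=0$ we have $d\to0$ and $t\to\rho$, and
\[
\frac{\log x}{\log t+\log x}=\frac{\log x}{\log y}=\frac{\log(1-\gamma d)}{\log(1-d)}\longrightarrow\beta .
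\]
Hence $\log x\to\frac{\beta}{1-\beta}\log\rho$. So $x\to\xi$ and $\err\to E(\xi)$. \qed

\subsection{Proof of Theorem \ref{thm:unb}}

\textbf{Lower bounds.} We first show that, for every $n$,
\begin{equation}\label{eq:all}
\err_n^{\rm all}\ge\min\Big\{\mu,\ (1-\mu)\inf_{\delta_n\le t\le1}t\,P_L(r>t)\Big\}.
\end{equation}
Fix a monotone rule $f$ and an equilibrium with supply probabilities $X$ and $Y$. If $X=0$ the error is at least $\mu$, so assume $X>0$. Let $x_i$ and $y_i$ be the supply probabilities when player $i$ is made to contribute. Monotonicity gives $x_i\ge X>0$, and absolute continuity gives $y_i>0$. So player $i$ uses the cutoff $t_i=y_i/x_i$. She opts out with some probability $d_i$ in state $L$ and with probability $G(d_i)\le d_i$ in state $H$. This holds for all players, so monotonicity gives $y_i\le x_i$, that is, $t_i\le1$.

Choose $i$ with the largest cutoff, and call that cutoff $t$. Then $1-d_j\ge P_L(r>t)$ for all $j$. Since $x_i\le f(1,\dots,1)$,
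\[
y_i\ge f(1,\dots,1)\prod_{j\ne i}(1-d_j)\ge x_i\,P_L(r>t)^n .
\]
Every $t'>t$ therefore satisfies $t'>P_L(r>t)^n\ge P_L(r\ge t')^n$. Hence $t\ge\delta_n$. Moreover,
\[
Y\ge(1-d_i)y_i\ge t\,P_L(r>t)\,X .
\]
Substituting this in $\mu(1-X)+(1-\mu)Y$ proves \eqref{eq:all}.

If $\beta>0$, then $\delta_n\ge\rho$, and (b) follows. From now on let $\beta=0$. Then $P_L(r\ge t)<1$ for every $t>0$, so $\delta_n\to0$. For $\delta_n/(1-\bar d)\le t\le1$ we have $tP_L(r>t)\ge\delta_n$. For $\delta_n\le t<\delta_n/(1-\bar d)$ we have $P_L(r>t)=1-o(1)$ uniformly, because $r>0$ almost surely. So the infimum in \eqref{eq:all} is at least $(1-o(1))\delta_n$.

\medskip\noindent\textbf{Upper bound.} Fix $k\in\{0,1\}$. Suppose $d\ge a>0$ along a subsequence. Then $t\ge g(a)>0$, so $y$ is bounded away from zero by \eqref{eq:cons}. But $y\le F_{n-1,k}(a)\to0$, a contradiction. Hence $d\to0$, and $t\le g(d+)\to0$. From $(1-d)^{n-1}\le y\le t$ we get $nd\to\infty$. By Lemma~\ref{lem:basic}, $x\ge t^{ct/(1-\bar\gamma)}\to1$. In summary,
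\begin{equation}\label{eq:four}
d\to0,\qquad t\to0,\qquad nd\to\infty,\qquad x\to1 .
\end{equation}

Now take $k=1$. For large $n$, \eqref{eq:four} gives
\begin{equation}\label{eq:t}
t\le2y\le2(1+nd)(1-d)^{n-2}\le(1-d)^{(1-\eps)n}.
\end{equation}
Since $1-d\le P_L(r\ge t)$, it follows that $t\le\delta_{(1-\eps)n}$. A good product is rejected only if two players opt out. As $G(d)\le ctd$, \eqref{eq:t} gives
\[
1-X\le(nG(d))^2\le c^2t^2(nd)^2\le c^2t\,(nd)^2e^{-(1-\eps)nd}=o(t).
\]
Finally $Y\le y\le t$. So $\err(n-1,n)\le(1-\mu+o(1))\delta_{(1-\eps)n}$.

\medskip\noindent\textbf{Proportional thresholds.} Suppose that $k/n$ is bounded away from zero and that $\err\to0$ along a subsequence. There $x\ge X\to1$, and $y\le Y/(1-\bar d)\to0$ by (F1). So $t\to0$ and $d\le P_L(r\le t)\to0$. Markov's inequality then gives $1-Y\le nd/k\to0$, a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:tails}}

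The condition that defines $\delta_\nu$ is $-\nu\log P_L(r\ge t)\le\log(1/t)$. As $t\to0$, its left side is asymptotic to $\nu P_L(r<t)$. Fix $s>0$ and let $\nu\to\infty$.

In case (i) take $t=sA(\alpha\log\nu/\nu)^\alpha$. The two sides are asymptotic to $s^{1/\alpha}\alpha\log\nu$ and $\alpha\log\nu$. In case (ii) the likelihood ratio at the observation $z$ is $e^{\sigma z-\sigma^2/2}$. Put $w=\sqrt{2\log\nu}$ and $t=sc^{-1}e^{-\sigma w-\sigma^2/2}$. Then
\[
\nu P_L(r<t)=\nu\,\Phi\Big(-w+\frac{\log s}\sigma\Big)
=\exp\Big(\frac{w\log s}{\sigma}+O(\log w)\Big),
\]
while $\log(1/t)\sim\sigma w$.

In both cases the condition eventually holds if $s<1$ and eventually fails if $s>1$. This gives the stated form of $\delta_\nu$. The ratio $\delta_{(1-\eps)n}/\delta_n$ tends to $(1-\eps)^{-\alpha}$ in (i) and to $1$ in (ii). Since $\err_n^{\rm all}\le1-\theta_n^*\le\err(n-1,n)$, the equivalences follow from Theorem~\ref{thm:unb} on letting $\eps\downarrow0$.

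For unanimity in case (i), \eqref{eq:tail} gives $g(a)\sim Aa^\alpha$ as $a\downarrow0$. By \eqref{eq:four}, $Ad^\alpha\sim t\sim(1-d)^{n-1}$. Thus $nd\sim\alpha\log(1/d)$, which yields $nd\sim\alpha\log n$ and $t\sim\delta_n$. So $1-X\sim nG(d)\sim c\,ndt/(\alpha+1)$ has order $\delta_n\log n$, while $Y\le t$. \qed

\subsection{Proof of Theorem \ref{thm:rates}}

Define $\Delta$ by $\theta(B,n)=\theta_\infty-(1-\mu)\Delta$. Since $y=tx$,
\[
\Delta=(t-\rho)-(y-Y)+W,\qquad W=\frac{\mu}{1-\mu}(1-X)-t(1-x).
\]
Call a sequence of thresholds \emph{regular} if $k\to\infty$ and $t\to\rho$. Recall that $0\le1-x\le1-X$ and $\rho<\mu/(1-\mu)$. So along a regular sequence, $W$ eventually lies between two positive constant multiples of $1-X$. By Lemma~\ref{lem:seq}(c), along such a sequence
\begin{equation}\label{eq:Delta}
\Delta=(t-\rho)-(\kappa+o(1))\sqrt{\frac{d}{n(1-d)}}+W,\qquad d\sim\frac kn .
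\end{equation}

Every sequence of optimal thresholds is regular. To see this, suppose $k$ is constant along a subsequence. There $nd$ is bounded, $t\to\rho$, and $\err=\mu(1-x)+(1-\mu)\rho x+o(1)$. As $\err\to(1-\mu)\rho<\mu$, we get $x\to1$. By the Poisson limit of the binomial law, this forces $nG(d)\to0$. Then $nd\le nG(d)/\beta\to0$, so $y\to1$ and $t\to1$, a contradiction. Hence $k\to\infty$ and $x\to1$. Now \eqref{eq:cons} and $\err\to(1-\mu)\rho$ give $t\to\rho$.

It thus suffices to minimize \eqref{eq:Delta} over regular sequences.

\medskip\noindent\textbf{Case (a).} Along a regular sequence, $d\le P_L(r\le t)\to m$. Dropping the nonnegative terms of \eqref{eq:Delta} gives
\[
\liminf\sqrt n\,\Delta\ge-\kappa\sqrt{m/(1-m)} .
\]
Conversely, fix $a\in(0,m)$ and take $k=\lfloor an\rfloor$. By Lemma~\ref{lem:seq}(a), eventually $d<m$, and then $t=\rho$. So the sequence is regular, $d\to a$, and $W$ is exponentially small. Thus $\sqrt n\,\Delta\to-\kappa\sqrt{a/(1-a)}$. Let $a\uparrow m$.

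\medskip\noindent\textbf{Power tails.} Under \eqref{eq:tail}, both $g(a)-\rho$ and $g(a+)-\rho$ are asymptotic to $Aa^\alpha$ as $a\downarrow0$. There is no atom at $\rho$, so $t\to\rho$ implies $d\to0$. By Lemma~\ref{lem:seq}, a sequence is therefore regular exactly when $k\to\infty$ and $k=o(n)$. Along it $nG(d)\sim\beta k$, and
\[
1-X=e^{-(I+o(1))k}.
\]
The upper estimate here is \eqref{eq:chernoff}. For the lower estimate, put $j=k+1$ and use Stirling's formula:
\[
1-X\ge b(j;n,G(d))\ge\frac{((n-j)G(d))^j}{j!}(1-G(d))^n
=e^{k(\log\beta+1-\beta)+o(k)} .
\]
So \eqref{eq:Delta} becomes
\begin{equation}\label{eq:power}
\Delta=(A+o(1))\Big(\frac kn\Big)^\alpha-(\kappa+o(1))\frac{\sqrt k}{n}+e^{-(I+o(1))k}.
\end{equation}

\medskip\noindent\textbf{Case (b).} The function $a\mapsto Aa^\alpha-\kappa\sqrt{a/n}$ on $(0,\infty)$ is minimized at $a=\eta_n$, where it equals $-(2\alpha-1)A\eta_n^\alpha$. Changing $A$ and $\kappa$ by $o(1)$ changes this value by a factor $1+o(1)$. So every regular sequence has $\Delta\ge-(1+o(1))(2\alpha-1)A\eta_n^\alpha$. For $k=\lfloor n\eta_n\rfloor$ we have $k=o(n)$, and $k$ grows like a positive power of $n$ because $\alpha>1$. The last term of \eqref{eq:power} is then negligible, and the bound is attained.

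\medskip\noindent\textbf{Case (c).} Here $\sqrt k/n=o(k/n)$ and $k/n\le(k/n)^\alpha$. Hence
\[
\Delta=(A+o(1))(k/n)^\alpha+e^{-(I+o(1))k}.
\]
Put $k_n=(\alpha/I)\log n$ and fix $\eps\in(0,1)$. The choice $k=\lceil(1+\eps)k_n\rceil$ gives $\Delta\sim(1+\eps)^\alpha A(k_n/n)^\alpha$. If instead $k\le(1-\eps)k_n$, the last term is eventually at least $n^{-\alpha(1-\eps/2)}$, which is of larger order. So optimal thresholds eventually satisfy $(1-\eps)k_n<k\le(1+2\eps)k_n$, and their value of $\Delta/(A(k_n/n)^\alpha)$ lies between $(1-\eps)^\alpha-o(1)$ and $(1+\eps)^\alpha+o(1)$. Let $\eps\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:pen}}

By symmetry, $R(B,n)$ is the probability that a given player contributes and the product is supplied. Therefore
\begin{equation}\label{eq:R}
R(B,n)=x\big[\mu(1-G(d))+(1-\mu)t(1-d)\big]\le M(t).
\end{equation}
Since $M$ is left-continuous, it remains to achieve at least $M(t_0)$ in the limit for each $t_0\in(0,1)$. If $t_0\le\rho$, take $k=\lfloor\sqrt n\rfloor$. Lemma~\ref{lem:seq} gives $R\to\mu+(1-\mu)\rho\ge M(t_0)$.

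If $t_0>\rho$, put $a=P_L(r<t_0)\in(0,\bar d]$, so that $g(a)\le t_0\le g(a+)$. Take
\[
k=\big\lfloor na+\Phi^{-1}(t_0)\sqrt{na(1-a)}\big\rfloor .
\]
Then $T_k(a)\to t_0$. For small $\eps>0$ we have $G(a+\eps)<a$, so $T_k(a-\eps)\to1$ and $T_k(a+\eps)\to0$. Recall that $T_k$ decreases on $[0,\bar d]$. If $d\le a-\eps$ infinitely often, then $t\to1$ along that subsequence, although $t\le g(a)\le t_0$. If $d\ge a+\eps$ infinitely often, then $t\to0$ along it, although $t\ge g(a)>0$. Hence $d\to a$, and $x\to1$ because $G(a)<a$.

If $d\le a$, then $t\ge T_k(a)$. If $d>a$, then $t\ge g(a+)\ge t_0$. So $\liminf t\ge t_0$. Since $1-a=P_L(r\ge t_0)$ and $1-G(a)=P_H(r\ge t_0)$, \eqref{eq:R} gives $\liminf R\ge M(t_0)$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

Here $\bar d=m$, and $G(d)=\beta d$ on $[0,m]$. Let $d_B$ be the equilibrium value of $d$ at threshold $B$. By \eqref{eq:eq}, $d_B=m$ if and only if $T_{n-B}(m)\ge\rho$, which is \eqref{eq:sincere}. Otherwise $d_B<m$ and $T_{n-B}(d_B)=\rho$. The threshold $1$ is sincere, so by (F2) the sincere thresholds are $1,\dots,B_0$. By (F2) and the strict decrease of $T_k$, we have $d_{B+1}<d_B$ for $B_0<B<n$.

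To locate $B_0$, take integers $k=nm+\Phi^{-1}(\rho)\sqrt{nm(1-m)}\pm K'+O(1)$ with $K'$ a large constant. By the Berry--Esseen theorem, $F_{n-1,k}(m)-\rho$ has the corresponding sign and is of order $n^{-1/2}$. Meanwhile $1-F_{n-1,k}(\beta m)$ is exponentially small. So \eqref{eq:sincere} holds for one choice and fails for the other, which gives the formula for $B_0$.

\medskip\noindent\textbf{Two linear functionals.} Fix $d\in(0,m]$ and put
\[
u=1-d,\quad h=1-\beta d,\quad q=\frac h{\beta u}>1,\quad
\pi_j=b(j;n,u),\quad\Lambda_j=\frac{\beta^nq^j}{c}.
\]
Then $b(j;n,h)=c\Lambda_j\pi_j$ and $\Lambda_0=\rho\beta^{n-1}<1$. Consider a rule that supplies the product with probability $f(j)$ when $j$ players contribute. Let $X_f,Y_f,x_f,y_f$ be its supply probabilities when all players use the strategy given by $d$. Using $b(j-1;n-1,a)=j\,b(j;n,a)/(na)$, we get
\begin{align*}
V(f)&:=X_f/c-Y_f=\sum_{j=0}^nf(j)\,\pi_j(\Lambda_j-1),\\
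C(f)&:=nu\,(y_f-\rho x_f)=\sum_{j=0}^nf(j)\,\pi_j\,j(1-\Lambda_{j-1}).
\end{align*}
Since $\tau=1/2$, we have $c=(1-\mu)/\mu$, and the correctness is $(1-\mu)(1+V(f))$. Let $f_B$ be the indicator of $\{j\ge B\}$, for $B=0,\dots,n+1$.

\medskip\noindent\textbf{Case 1. $2\le B\le B_0$.} Take $d=m$. Then $C(f_B)\ge0$. This forces $\Lambda_{B-1}\le1$, since otherwise every term of that sum with $j\ge B$ is negative. The thresholds $B-1$ and $B$ have the same equilibrium strategy, so
\[
\theta(B,n)-\theta(B-1,n)=(1-\mu)\pi_{B-1}(1-\Lambda_{B-1})\ge0 .
\]

\medskip\noindent\textbf{Case 2. $B_0<B<n$.} Take $d=d_B$, so that $C(f_B)=0$. Define
\[
f(j)=\Pr\big(j+\Bin(n-j,\,1-d_{B+1}/d_B)\ge B+1\big).
\]
This rule counts each opt-out as a contribution with probability $1-d_{B+1}/d_B$, and then applies the threshold $B+1$. It is nondecreasing, and $f(0)>0$. A player is counted as opting out with probability $d_{B+1}$ in state $L$ and $\beta d_{B+1}$ in state $H$. So $X_f,Y_f,x_f,y_f$ are exactly the equilibrium probabilities of $\Gamma(B+1,n)$. In particular $C(f)=0$, and it remains to show that $V(f)<V(f_B)$.

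First, $V(f_B)>0$. Put $x'=F_{n-1,k-1}(\beta d)$ and $y'=F_{n-1,k-1}(d)$. By (F2), $x'/x\ge y'/y$. By (F1) and $h>u$,
\[
\frac Xx=h+(1-h)\frac{x'}x\ \ge\ u+(1-u)\frac{y'}y=\frac Yy .
\]
Hence $X/Y\ge x/y=c/\beta>c$, as claimed.

Next, the vanishing sum $C(f_B)$ has at least two terms with $j\ge B$, and $\Lambda_j$ increases strictly. So $\Lambda_{B-1}<1$. Define
\[
Q(j)=\frac{1-\Lambda_j}{j(1-\Lambda_j/q)},\qquad \zeta=Q(B-1)>0,\qquad
w_j=\Lambda_j-1+\zeta j(1-\Lambda_j/q),
\]
where $Q(j)$ is defined for $j\ge1$ with $\Lambda_j\ne q$. For these $j$,
\[
w_j=j(1-\Lambda_j/q)(\zeta-Q(j)).
\]
The function $(1-\Lambda)/(1-\Lambda/q)$ is positive and strictly decreasing on each of $(0,1)$ and $(q,\infty)$. So $Q$ decreases strictly on each of the two corresponding ranges of $j$. The signs of $w_j$ are therefore as follows.
\begin{itemize}
\item $w_0<0$, and $w_j\le0$ for $1\le j\le B-1$.
\item $w_j>0$ if $j\ge B$ and $\Lambda_j<1$.
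\item $w_j>0$ if $1\le\Lambda_j\le q$, directly from the definition.
\item If $\Lambda_j>q$, then $w_j$ has the sign of the decreasing quantity $Q(j)-\zeta$.
\end{itemize}
Put $J(i)=V(f_i)+\zeta C(f_i)=\sum_{j\ge i}\pi_jw_j$. The signs show that
\[
J(0)<J(1)\le\dots\le J(B),
\]
and that on $\{B,\dots,n+1\}$ the function $J$ first decreases and then possibly increases. Since $J(n+1)=0<V(f_B)=J(B)$, the maximum of $J$ is $J(B)$.

The nondecreasing rule $f$ is a convex combination of $f_0,\dots,f_{n+1}$, with weight $f(0)>0$ on $f_0$. Therefore
\[
V(f)=V(f)+\zeta C(f)<J(B)=V(f_B),
\]
that is, $\theta(B+1,n)<\theta(B,n)$. \qed

\end{document}
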